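# Recovering Latent Positions in Random Geometric Graphs with an Unknown Link and an Unknown Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods can recover the latent positions of a random geometric graph on a sphere without knowing how edge probabilities depend on distance. Their analysis assumes uniformly distributed positions, so that the relevant eigenfunctions are spherical harmonics. We remove this assumption. On $\mathbb S^{d-1}$ with $d\ge3$, consider any unknown link of bounded variation that is not even, and any unknown density bounded above and below. A polynomial-time algorithm recovers the positions, up to an orthogonal map, with mean squared error $O(1/(n\rho))$, where $n\rho$ is the order of the average degree. This rate is minimax optimal and holds down to bounded degree. It needs no monotonicity, continuity or spectral gap. Recovery is impossible in general for even links, and on the circle. The algorithm alternates between estimating the positions and fitting a positive quadrature rule at the estimates.

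## 1 Introduction

Graph embedding methods assign a vector to each vertex so that the geometry of the vectors explains the edges. Random geometric graphs are the standard model for asking whether the correct geometry can be found. In applications one knows neither the rule that turns proximity into edges nor the distribution of the vertices, which usually has clusters. This paper shows that, on a sphere, not knowing these two objects costs only a constant factor in the minimax rate.

Let $\sigma$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$. Latent positions $X_1,\dots,X_n$ are drawn independently from a density $p$ with respect to $\sigma$. We observe only the adjacency matrix $A$ of a simple graph whose edges are conditionally independent, with
$$\Pr(A_{ij}=1\mid X)=\rho\, f(X_i\cdot X_j),\qquad i<j. \tag{1}$$
Here $f:[-1,1]\to[0,1]$ is the *link* and $\rho\in(0,1]$ controls the sparsity. Orthogonal maps preserve (1), so the error of an estimate $Z\in\mathbb S^n$ is measured by
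$$\operatorname{dist}(Z,X)^2=\min_{Q\in O(d)}\frac1n\sum_{i=1}^n|Z_i-QX_i|^2. \tag{2}$$

When $p\equiv1$, the Funk–Hecke formula shows that spherical harmonics diagonalize the kernel $f(x\cdot y)$. De Castro et al. (2019) used this to estimate the link. The harmonics of degree one are the coordinates themselves, and Araya Valdivia & De Castro (2019) recovered the Gram matrix from the corresponding eigenvectors, at a nonparametric rate for Sobolev links. Eldan et al. (2022) treated sparse graphs. Both recovery results need uniform positions and an isolated degree-one eigenvalue. Related spectral results cover special rotation-invariant laws on the ball (Araya Valdivia, 2020) and threshold graphs in high dimension (Fernandez & Zhu, 2026). See Duchemin & De Castro (2022) for a survey.

Other methods rely on connections becoming less likely with distance. They include graph distances (Arias-Castro et al., 2021) and manifold reconstruction (Huang et al., 2024; Fefferman et al., 2025), which allow more general latent spaces. Giraud et al. (2023) obtained the optimal maximum error for evenly spread points on the circle with a bi-Lipschitz affinity. To our knowledge, the optimal rate has been open when both $f$ and $p$ are unknown. For general nonmonotone links, so has the possibility of consistent recovery.

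The obstacle is that a nonuniform density changes the eigenfunctions. Dividing by the degrees corrects this when the kernel has vanishing bandwidth (Coifman & Lafon, 2006). For a fixed link, however, the degrees reveal only a convolution of $p$. For the link $\mathbb 1\{t\ge0\}$, this convolution erases every even harmonic of positive degree.

If the positions were visible, one could attach positive quadrature weights to them (Mhaskar et al., 2001) and apply the Funk–Hecke formula to the weighted kernel matrix. Yu et al. (2023) used this technique for neural tangent kernels on nonuniform data. Here the nodes are the unknowns, so we fit the weights at estimated nodes. This creates a bias of the same order as the current error. We show that the bias is nearly finite dimensional, and that a rigidity property of the sphere allows it to be estimated from the graph and removed.

**Contributions.**

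(1) For $d\ge3$, we recover the positions in polynomial time with mean squared error $O(1/(n\rho))$, for every unknown non-even link of bounded variation and every unknown density bounded above and below (Theorem 1). This also covers links whose degree-one eigenvalue is zero or not isolated, which the results above exclude even for $p\equiv1$.

(2) We show that the rate is optimal even if $f$ and $p$ are known, and that the conclusion fails for even links and for $d=2$ (Theorem 2).

(3) We prove that a nonconstant link of bounded variation determines the geometry of the sphere (Theorem 3). This gives both a coarse estimator (Theorem 4) and a refinement step that halves its error (Theorem 5).

## 2 Preliminaries and notation

Fix $d\ge3$, $\alpha\in(0,1)$ and $B,b>0$. We assume that $\alpha\le p\le1/\alpha$, with no smoothness. Write $\|f\|^2=\int f(x\cdot y)^2d\sigma(y)$ and $f_{\rm odd}(t)=(f(t)-f(-t))/2$. Let $\mathcal F=\mathcal F(B,b)$ be the set of links with total variation at most $B$ and $\|f_{\rm odd}\|\ge b$. It is compact for $\|\cdot\|$ by Helly's selection theorem. Every link of bounded variation that is not almost everywhere even belongs to some such class.

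Constants $C$ depend only on $(d,\alpha,B,b)$ and may change from line to line. Subscripts show further dependence. We write $\langle w,w'\rangle_n=n^{-1}\sum_iw_i\cdot w_i'$, with norm $\|\cdot\|_n$, and $h(Z)=(h(Z_i))_{i\le n}$. Products of vectors in $\mathbb R^n$ are entrywise, and matrices carry the spectral norm.

Fix a real orthonormal basis of $L^2(\sigma)$ made of spherical harmonics, and let $\mathcal Y_L$ be its elements of degree at most $L$. The Funk–Hecke formula states that
$$(\mathcal Kh)(x):=\int f(x\cdot y)h(y)\,d\sigma(y)=\lambda_hh(x), \tag{3}$$
where $\lambda_h=\lambda_\ell(f)$ depends only on the degree $\ell$ of $h$. Put $f_{\le L}(x\cdot y)=\sum_{h\in\mathcal Y_L}\lambda_hh(x)h(y)$ and $f_{>L}=f-f_{\le L}$.

Given a degree $\ell_0$ and coefficients $\gamma=(\gamma_\ell)$, let $\Psi_\gamma(x)=(\gamma_hh(x))_{h\in\mathcal Y_{\ell_0}}$. Let $\operatorname{Dec}_\gamma(y)$ minimize $|\Psi_\gamma(z)-y|$ over a fixed $n^{-1/2}$-net of $\mathbb S$.

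**Proposition 1.** *There are $\ell_0$ and $\kappa>0$ such that, for all $f\in\mathcal F$ and $\ell,L\ge1$,*
$$|\lambda_\ell|\le C\ell^{-d/2},\qquad \|f_{>L}\|^2\le C/L,\qquad |\Psi_\lambda(x)-\Psi_\lambda(z)|\ge\kappa|x-z|. \tag{4}$$
*Moreover, for all $\gamma$, $y$ and $x\in\mathbb S$,*
$$|\operatorname{Dec}_\gamma(y)-x|\le C\Big(|y-\Psi_\lambda(x)|+\max_{\ell\le\ell_0}|\gamma_\ell-\lambda_\ell|+n^{-1/2}\Big). \tag{5}$$

We fix this $\ell_0$. Quadrature errors are measured in the following norm on signed measures:
$$\|\nu\|_*^2=\iint\big(2-|x-y|^{1/2}\big)\,d\nu(x)\,d\nu(y)\ \asymp\ \sum_h(1+\deg h)^{-(d-1/2)}\Big(\int h\,d\nu\Big)^2. \tag{6}$$
The equivalence is the known expansion of the generalized distance kernel (Brauchart et al., 2014). Thus $\|\cdot\|_*$ is a Sobolev norm of order $-(d/2-1/4)$. Integration against a fixed polynomial is bounded in this norm. So is multiplication by a fixed polynomial, because multiplication by a coordinate changes degrees by one.

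Finally, delete all edges incident to vertices of degree above $2n\rho$, call the resulting matrix $A'$, and set $\widehat T=A'/(n\rho)$. We treat $\rho$ as known until Appendix F, where it is estimated.

## 3 The rate of recovery with a general link

Our main result holds for every sparsity level. Running times count operations in real arithmetic, with $(d,\alpha,B,b)$ fixed.

**Theorem 1.** *Let $d\ge3$. For each $(d,\alpha,B,b)$ there is a polynomial-time algorithm that takes only $A$ as input and returns $\widehat X\in\mathbb S^n$ such that*
$$\mathbb E\operatorname{dist}(\widehat X,X)^2\le\frac{C}{n\rho}$$
*for all $n\ge2$, all $\rho\in(0,1]$, all $f\in\mathcal F(B,b)$ and all densities with $\alpha\le p\le1/\alpha$.*

Since $n^{-2}\sum_{i,j}(Z_i\cdot Z_j-X_i\cdot X_j)^2\le4\operatorname{dist}(Z,X)^2$, the Gram matrix is recovered at the same rate. There is no logarithmic factor. A large constant average degree gives a small constant error, and any diverging average degree gives consistency.

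The algorithm runs the search of Section 4 and then applies the step of Section 5 a total of $\lceil\log_2n\rceil$ times. The next result shows that the rate and the two structural assumptions are sharp.

**Theorem 2.** *The following hold for every estimator $\widehat X$ and all large $n$.*

*(a) If $p\equiv1$ and $f$ is Lipschitz with values in $(0,1)$, then $\mathbb E\operatorname{dist}(\widehat X,X)^2\ge C_f^{-1}\min\{1,1/(n\rho)\}$, even if $f$ and $p$ are known.*

*(b) If $p\equiv1$ and $f$ is almost everywhere even, then $\mathbb E\operatorname{dist}(\widehat X,X)^2\ge C^{-1}$.*

*(c) If $d=2$ and $f=\mathbb 1\{t\ge0\}$, then $\mathbb E\operatorname{dist}(\widehat X,X)^2\ge C^{-1}$ for some density with $\alpha\le p\le1/\alpha$.*

For $d\ge3$, links of bounded variation therefore obey a dichotomy. Either the link is even and consistent recovery is impossible, or the rate $1/(n\rho)$ is attained. All proofs are in the supplementary material.

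## 4 Coarse recovery from a rigidity theorem

A deformation of the sphere could conceivably be absorbed by changing both the density and the link. The following theorem excludes this.

**Theorem 3.** *Let $d\ge3$, and let $f,g$ have bounded variation, with $f$ not almost everywhere constant. Let $\varphi$ be a homeomorphism of $\mathbb S$ such that $\varphi$ and $\varphi^{-1}$ preserve null sets. If $g(\varphi x\cdot\varphi z)=f(x\cdot z)$ for almost every $(x,z)$, then $\varphi\in O(d)$.*

The proof finds one distance that $\varphi$ sends to a fixed distance. What remains is a spherical statement of the type initiated by Beckman & Quarles (1953), for which we give a direct argument.

To turn rigidity into an estimator, let $H_K(g,Z)=n^{-1}(g_{\le K}(Z_i\cdot Z_j))_{i,j}$. Call $Z$ *$K$-regular* if some $c\in[\alpha,1/\alpha]^n$ satisfies
$$\Big\|\big(\langle c\,h(Z),k(Z)\rangle_n\big)_{h,k\in\mathcal Y_K}-I\Big\|\le1/K. \tag{7}$$
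The search has two constant parameters, $K$ and $\tau$.

1. Let $U$ be spanned by $\lceil4/\tau^2\rceil$ eigenvectors of $\widehat T$ with the largest absolute eigenvalues. Fix a $\tau$-net of the unit ball of $(U,\|\cdot\|_n)$ and a $\tau$-net of $\mathcal F$.
2. For every family $(y(h))_{h\in\mathcal Y_{\ell_0}}$ from the first net and every $g$ from the second, form the candidate $Z_i=\operatorname{Dec}_{\lambda(g)}\big((y_i(h))_h\big)$.
3. Return a candidate that is $K$-regular and satisfies $\|\widehat T-H_K(g,Z)\|\le K^{-1/4}$. If there is none, return any configuration.

The number of candidates is bounded independently of $n$, and (7) is convex in $c$.

**Theorem 4.** *For every $\varepsilon_0>0$ there are $K$ and $\tau$ such that the search returns $Z$ with $\operatorname{dist}(Z,X)\le\varepsilon_0$, with probability at least $1-C_{\varepsilon_0}/(n\rho)$.*

## 5 Refinement with a data-dependent quadrature rule

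The refinement step has constant parameters $\ell_0\le L\le J$. It maps $Z\in\mathbb S^n$ to $Z^+\in\mathbb S^n$. Both minimizations below are convex, and it suffices to solve them with additive error $n^{-1/2}$.

1. *Weights.* Among $c\in[\alpha/2,2/\alpha]^n$ with $n^{-1}\sum_jc_j=1$, minimize
$$\Big\|\frac1n\sum_jc_j\delta_{Z_j}-\sigma\Big\|_*.$$

2. *Link coefficients.* For $h,k\in\mathcal Y_J$, compute $G(h,k)=\langle c\,k(Z),\widehat T(c\,h(Z))\rangle_n$. Let $\hat\lambda_\ell$ be the average of $G(h,h)$ over the basis elements of degree $\ell$.

3. *Displacement.* For tangent vectors $u_j\perp Z_j$, and with $\nabla$ the spherical gradient, define
$$N_u(h,k)=\frac1n\sum_jc_jh(Z_j)\big[k(Z_j)+\nabla k(Z_j)\cdot u_j\big]-\mathbb 1_{h=k},$$
$$\operatorname{Res}_u(h,k)=G(h,k)-\hat\lambda_h\mathbb 1_{h=k}-\hat\lambda_hN_u(k,h)-\hat\lambda_kN_u(h,k).$$
Choose $u$ to minimize
$$\Phi(u)=\frac1n\sum_jc_j|u_j|+J\max_{h,k\in\mathcal Y_J}|\operatorname{Res}_u(h,k)|.$$

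4. *Relocation.* For $h\in\mathcal Y_{\ell_0}$, put
$$y(h)=\widehat T(c\,h(Z))-\sum_{k\in\mathcal Y_L}\hat\lambda_kN_u(h,k)\,k(Z),$$
and set $Z_i^+=\operatorname{Dec}_{\hat\lambda}\big((y_i(h))_h\big)$.

**Theorem 5.** *There are constants $L,J,\varepsilon_0$, and a random variable $\eta\ge0$ with $\mathbb E\eta^2\le C/(n\rho)$, such that the following holds with probability at least $1-C/(n\rho)$. Simultaneously for all $Z$ with $\operatorname{dist}(Z,X)\le\varepsilon_0$,*
$$\operatorname{dist}(Z^+,X)\le\tfrac12\operatorname{dist}(Z,X)+C\eta\le\varepsilon_0.$$

If $Z$ were equal to $X$, formula (3) would give $\widehat T(c\,h(Z))\approx\lambda_hh(X)$. When $Z$ has error $\varepsilon$, this identity acquires a bias of order $\varepsilon$. The norm (6) is chosen so that the part of the bias above degree $L$ is only $O(L^{-1/4}\varepsilon)$. The rest depends on finitely many moments of the displacement $X-Z$. Step 3 estimates these moments. An infinitesimal form of Theorem 3 shows that it succeeds up to a rotation, which does not affect the loss.

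The guarantee is uniform in $Z$, so every iteration can use the same graph.

## 6 Discussion

Theorems 1 and 2 determine the dependence of the minimax error on $n$ and $\rho$ for any class $\mathcal F(B,b)$ containing a link as in Theorem 2(a). They do not determine its dependence on $(d,\alpha,B,b)$. The degrees $J$ and $K$ come from compactness arguments, so the constants are not explicit, and we make no claim about practical speed. We also leave open the maximum error over vertices, growing dimension, and links of unbounded variation.

# Supplementary Material

Appendix A proves Proposition 1, and Appendix B collects the probabilistic estimates. Appendix C proves Theorem 3 and its infinitesimal form. Appendices D and E prove Theorems 4 and 5. Theorems 1 and 2 are proved in Appendix F.

## A The harmonic coefficients of a link

*Proof of Proposition 1.* Let $P_{\ell,d}$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$, normalized by $P_{\ell,d}(1)=1$. Then $\lambda_\ell$ is a dimensional constant times $\int_{-1}^1f(t)P_{\ell,d}(t)(1-t^2)^{(d-3)/2}dt$. The Gegenbauer differential equation gives
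$$\int_{\cos\theta}^1P_{\ell,d}(t)(1-t^2)^{(d-3)/2}dt=\frac{\sin^{d-1}\theta}{d-1}P_{\ell-1,d+2}(\cos\theta).$$
Also $|P_{\ell-1,d+2}(\cos\theta)|\le C(\ell\sin\theta)^{-d/2}$ (Szegő, 1975, Thm. 7.32.2). Hence every threshold link has $|\lambda_\ell|\le C\ell^{-d/2}$. Almost everywhere, $f$ is a constant plus a signed mixture of thresholds of mass at most $B$. This proves the first bound in (4). The second follows because there are $D_\ell\le C\ell^{d-2}$ basis elements of degree $\ell$.

Choose $\ell_0$ so that $\|f_{>\ell_0}\|^2\le b^2/2$ on $\mathcal F$. Then $\sum_{\ell\le\ell_0,\ \ell\text{ odd}}D_\ell\lambda_\ell^2\ge b^2/2$. By the addition formula,
$$|\Psi_\lambda(x)-\Psi_\lambda(z)|^2=2\sum_{\ell\le\ell_0}D_\ell\lambda_\ell^2\big(1-P_{\ell,d}(x\cdot z)\big).$$
For odd $\ell$ and $d\ge3$, we have $P_{\ell,d}<1$ on $[-1,1)$ and $P'_{\ell,d}(1)>0$. So $1-P_{\ell,d}(t)\ge(1-t)/C_\ell$, which gives the third bound.

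For (5), let $z=\operatorname{Dec}_\gamma(y)$. Comparison with the net point nearest to $x$ bounds $|\Psi_\gamma(z)-y|$ by the right side of (5). The triangle inequality gives the same bound for $|\Psi_\lambda(z)-\Psi_\lambda(x)|$, and (4) finishes the proof. ∎

## B Probabilistic estimates

For a function $g$ on $[-1,1]$, let $T_g=n^{-1}(g(X_i\cdot X_j)\mathbb 1_{i\ne j})_{i,j}$. The analysis uses the unobserved weights $c_j^*=1/p(X_j)$ and the measure $\nu^*=n^{-1}\sum_jc_j^*\delta_{X_j}$. Define
$$\eta_J=\frac1{\sqrt{n\rho}}+\|\nu^*-\sigma\|_*+\Big(\sum_{h\in\mathcal Y_J}\|T_f(c^*h(X))-\lambda_hh(X)\|_n^2\Big)^{1/2}.$$
A *zone* is a set of the form $\{y\in\mathbb S:a\le x\cdot y\le a'\}$.

**Lemma 1.** *We have $\mathbb E\eta_J^2\le C_J/(n\rho)$. With probability at least $1-C/n$,*
$$n^{-1}\#\{j:X_j\in D\}\le C\big(\sigma(D)+n^{-1}\log n\big)\quad\text{for every zone }D. \tag{8}$$
*With probability at least $1-C/(n\rho)$,*
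$$\|\widehat T-T_f\|\le C(n\rho)^{-1/2}. \tag{9}$$

*Proof.* The measure $\nu^*$ is an average of independent, bounded, Hilbert-space-valued variables with mean $\sigma$. Given $X_i$, the $i$th entry of $T_f(c^*h(X))$ has mean $(1-1/n)\lambda_hh(X_i)$ by (3), and variance at most $1/(\alpha n)$. These facts bound $\mathbb E\eta_J^2$.

Zones form a VC class. By the relative deviation inequality (Boucheron et al., 2005, Thm. 5.1), with probability at least $1-1/n$ the empirical mass of every zone is at most twice its probability plus $C\log n/n$. This is (8).

For (9), condition on $X$. We use Theorem 2.1 of Le et al. (2017), which concerns independent edges with probabilities $p_{ij}$ and $\Delta=\max np_{ij}$. It states that the following holds with probability at least $1-1/n$. If the edges incident to any set of at most $10n/\Delta$ vertices are deleted, and the remaining maximum degree is $\Delta'$, then $\|A'-\mathbb EA\|\le C(\sqrt\Delta+\sqrt{\Delta'})$.

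Here $\Delta\le n\rho$ and $\Delta'\le2n\rho$. The expected number of vertices of degree above $2n\rho$ is at most $ne^{-n\rho/3}$. By Markov's inequality, there are more than $10/\rho$ of them with probability at most $C/(n\rho)$. ∎

Moving a single atom by $r$ changes it by order $r^{1/4}$ in $\|\cdot\|_*$. For well-spread atoms, the cost is linear.

**Lemma 2.** *Assume (8). For all $Z\in\mathbb S^n$ and $w\in[-1,1]^n$,*
$$\Big\|\frac1n\sum_jw_j(\delta_{Z_j}-\delta_{X_j})\Big\|_*\le C\big(\|Z-X\|_n+n^{-1/2}\big).$$

*Proof.* Put $r_j=|Z_j-X_j|$, and let $E_{jk}$ be the inner product of $\delta_{Z_j}-\delta_{X_j}$ and $\delta_{Z_k}-\delta_{X_k}$ associated with (6). It is a mixed second difference of $|\cdot|^{1/2}$.

Suppose $0<r_k\le r_j$. We always have $|E_{jk}|\le2r_j^{1/2}$. If $|X_j-X_k|\ge4r_j$, the bound on the Hessian of $|\cdot|^{1/2}$ gives $|E_{jk}|\le Cr_jr_k|X_j-X_k|^{-3/2}$. In both cases,
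$$|E_{jk}|\le Cr_j^2\max\{r_j,|X_j-X_k|\}^{-3/2}.$$
Since $d\ge3$, (8) shows that a ball of radius $R$ contains a fraction at most $C(R^2+\log n/n)$ of the points. Summing over dyadic radii $R\ge r_j$ gives
$$\frac1{n^2}\sum_{j,k}|E_{jk}|\le\frac Cn\sum_j\Big(r_j^2+r_j^{1/2}\frac{\log n}n\Big).$$
Finally, use $r^{1/2}a\le r^2+a^{4/3}$ and $(\log n/n)^{4/3}\le C/n$. ∎

The next lemma controls high frequencies at the sample points, uniformly over the weights.

**Lemma 3.** *Fix $\Lambda\ge1$. With probability at least $1-C_\Lambda/n$, every $w\in\mathbb R^n$ satisfies*
$$\|T_{f_{>\Lambda}}w\|_n\le C\Lambda^{-1/4}\Big\|\frac1n\sum_jw_j\delta_{X_j}\Big\|_*+C_\Lambda n^{-1/2}\|w\|_n. \tag{10}$$

*Proof.* We may assume that $n$ is large in terms of $\Lambda$. Let $g=f_{>\Lambda}$, whose supremum norm and variation are at most $C_\Lambda$. Put
$$F_w(x)=\frac1n\sum_jw_jg(x\cdot X_j),\qquad q(w)=\|F_w\|_{L^2(\sigma)}^2+\frac{\|w\|_n^2}n.$$
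By (4) and (6), $\|F_w\|_{L^2(\sigma)}\le C\Lambda^{-1/4}\|n^{-1}\sum_jw_j\delta_{X_j}\|_*$. It therefore suffices to show that
$$\|T_gw\|_n^2\le C\|F_w\|^2_{L^2(\sigma)}+C_\Lambda\|w\|_n^2/n. \tag{11}$$

Let $r=n^{-1/d}$. Call $I\subset\{1,\dots,n\}$ *spread* if every zone of angular width $2r$ contains at most $Cnr$ of the points $(X_j)_{j\in I}$. Under (8), every $I$ is spread.

Suppose that $I$ is spread and $w$ is supported on $I$. If $x'$ is within angle $r$ of $x$, then $|g(x\cdot X_j)-g(x'\cdot X_j)|$ is at most the variation of $g\circ\cos$ on the interval of radius $r$ around $\arccos(x\cdot X_j)$. These intervals cover each angle at most $Cnr$ times. So the squared differences sum to at most $C_\Lambda nr$, and
$$|F_w(x)-F_w(x')|^2\le C_\Lambda r\|w\|_n^2.$$
Averaging over $x'$ gives
$$F_w(x)^2\le Cr^{-(d-1)}\|F_w\|_{L^2(\sigma)}^2+C_\Lambda r\|w\|_n^2\le C_\Lambda n^{1-1/d}q(w).$$

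Condition on $(X_j)_{j\in I}$. The quadratic forms $w\mapsto F_w(X_i)^2/n$, for $i\notin I$, are independent and nonnegative. Each is at most $C_\Lambda n^{-1/d}q$, and their means sum to at most $q/\alpha$.

The matrix Chernoff inequality (Tropp, 2012) applies to a sum of independent positive semidefinite matrices of order at most $n$ and norm at most $R$. If the mean of the sum has norm at most $m$, then the norm of the sum exceeds $6m$ with probability at most $n2^{-6m/R}$. Apply it in a $q$-orthonormal basis. Except with probability $n^{-2}$,
$$\frac1n\sum_{i\notin I}F_w(X_i)^2\le\frac6\alpha q(w)\quad\text{for all }w\text{ supported on }I. \tag{12}$$

Now let $I$ be a uniformly random subset, independent of $X$. By (8) and Markov's inequality, with probability at least $1-C/n$ over $X$, (12) fails for at most a fraction $1/n$ of the subsets. Let $w_I$ be the restriction of $w$ to $I$. The usual decoupling identity reads $(T_gw)_i=4\,\mathbb E_I[\mathbb 1_{i\notin I}F_{w_I}(X_i)]$. Jensen's inequality gives
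$$\|T_gw\|_n^2\le\frac{96}\alpha\,\mathbb E_Iq(w_I)+C_\Lambda\|w\|_n^2/n.$$
Since $\mathbb E_I\|F_{w_I}\|_{L^2(\sigma)}^2=\frac14\|F_w\|_{L^2(\sigma)}^2+\frac1{4n}\|g\|^2\|w\|_n^2$, this proves (11). ∎

## C The rigidity of the sphere

Write $\angle(x,z)$ for geodesic distance.

**Lemma 4.** *Let $d\ge3$ and $0<\theta<\pi$. Let $\Gamma$ be the group of homeomorphisms $\psi$ of $\mathbb S$ such that $\angle(\psi x,\psi z)=\theta$ if and only if $\angle(x,z)=\theta$. Then $\Gamma=O(d)$.*

*Proof.* If $\theta=\pi/2$, then $\psi$ induces a bijection of lines that preserves orthogonality in both directions. For $d\ge3$, such a bijection comes from an orthogonal map $Q$. This is the real case of Uhlhorn's (1963) theorem, a consequence of the fundamental theorem of projective geometry. Thus $\psi x=\pm Qx$, and the sign is constant by continuity.

Assume now that $\theta\ne\pi/2$, and put $\vartheta=\min\{\theta,\pi-\theta\}$. Each $\psi\in\Gamma$ maps the cap of radius $\theta$ around $x$ onto the one around $\psi x$, since it maps boundary onto boundary and center to center. Taking complements if necessary, $\psi$ permutes the closed caps of radius $\vartheta$.

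*An invariance.* Let $R_zx=2(x\cdot z)z-x$, and suppose $\angle(x,z)=\theta$. Consider a point $x'\neq x$ with $\angle(x',z)=\theta$. The set $\{w\in\mathbb S:w\cdot x=w\cdot x'=\cos\theta\}$ equals $\{z\}$ exactly when $z\in\operatorname{span}(x,x')$, that is, when $x'=R_zx$. This characterization is preserved by $\psi$, so
$$\psi(R_zx)=R_{\psi z}(\psi x)\quad\text{whenever }\angle(x,z)=\theta. \tag{13}$$

For orthogonal unit vectors $e,m$ and $0<a<\vartheta$, put $x_\pm=m\cos a\pm e\sin a$ and $D(a,e,m)=\angle(\psi x_+,\psi x_-)$. Define $\beta(a)\in(0,\pi)$ by $\cos\beta(a)=\cos\theta/\cos a$. Every unit $z\perp e$ at angle $\beta(a)$ from $m$ is at angle $\theta$ from both $x_\pm$. Since $R_{\psi z}$ is an isometry, (13) gives $D(a,e,R_zm)=D(a,e,m)$.

So, on every great circle in $e^\perp$, the function $D(a,e,\cdot)$ is invariant under rotation by $2\beta(a)$. As $\beta$ is continuous and strictly monotone, $\beta(a)/\pi$ is irrational for a dense set of $a$. By continuity, $D(a,e,m)=D(a,e)$ is independent of $m$ for every $a$.

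*Equicontinuity.* A cap of radius $\vartheta$ with center $z$ that contains $x_\pm$ has $z\cdot m\ge\cos\vartheta/\cos a$. It therefore contains the cap around $m$ of radius
$$a'=\vartheta-\arccos(\cos\vartheta/\cos a)>0.$$
The image of this small cap lies in every cap of radius $\vartheta$ containing $\psi x_\pm$.

Suppose $D(a,e)\le\vartheta$. The smallest cap containing $\psi x_\pm$ is an intersection of caps of radius $\vartheta$, so this image has diameter at most $D(a,e)$. Given any unit $e'$, choose $m$ orthogonal to both $e$ and $e'$. It follows that $D(a'',e')\le D(a,e)$ for all $a''\le a'$. Thus any two points within angle $2a'$ have images within angle $D(a,e)$. Since $\psi$ is onto, $\pi\le\lceil\pi/(2a')\rceil D(a,e)$.

In all cases, $D(a,e)\ge a_*$ for some $a_*>0$ that depends only on $a$ and $\theta$. The image of the sphere of radius $2a$ around $x$ therefore avoids the open cap of radius $a_*$ around $\psi x$. By connectedness, $\psi^{-1}$ maps that cap into the cap of radius $2a$ around $x$. Since $\Gamma$ is closed under inversion, it is equicontinuous. By the Arzelà–Ascoli theorem, applied to elements and their inverses, it is a compact group.

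*Conclusion.* Averaging a point mass over the Haar measure of $\Gamma$ gives a $\Gamma$-invariant probability measure. It equals $\sigma$, because $O(d)\subset\Gamma$. Hence $\psi$ preserves the measure of the symmetric difference of two caps of radius $\theta$. As a function of the distance between the centers, this measure is strictly increasing on $[0,2\vartheta]$ and constant afterwards. So $\psi$ and $\psi^{-1}$ preserve small distances. Both are then $1$-Lipschitz for $\angle$, and $\psi$ is an isometry. ∎

*Proof of Theorem 3.* Let $\overline f(t)$ and $\underline f(t)$ be the largest and smallest one-sided limits of $f$ at $t$. The essential upper and lower limits of the kernel at $(x,z)$ are $\overline f(x\cdot z)$ and $\underline f(x\cdot z)$. They are preserved by $\varphi\times\varphi$. Hence
$$\overline g(\varphi x\cdot\varphi z)=\overline f(x\cdot z),\qquad\underline g(\varphi x\cdot\varphi z)=\underline f(x\cdot z)\qquad\text{for all }x,z.$$

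For $t\in(-1,1)$, the set $\{(x,z):x\cdot z=t\}$ is connected, since $d\ge3$. Thus $I_t=\{\varphi x\cdot\varphi z:x\cdot z=t\}$ is an interval on which $\overline g$ and $\underline g$ are constant. If $I_t$ has positive length, it contains a continuity point of $g$, so $\overline f(t)=\underline f(t)$. This number is then one of the countably many values that $\overline g$ takes on a whole interval.

If every $I_t$ had positive length, $\overline f$ would be continuous on $(-1,1)$ with countable range, and hence constant. This is excluded. So there are $\theta\in(0,\pi)$ and $\theta'$ such that $\angle(x,z)=\theta$ implies $\angle(\varphi x,\varphi z)=\theta'$.

Injectivity gives $0<\theta'<\pi$. By invariance of domain, $\varphi$ maps the sphere of radius $\theta$ around $x$ onto the sphere of radius $\theta'$ around $\varphi x$. It therefore also maps the corresponding caps onto each other.

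For $Q\in O(d)$, Lemma 4 now gives $\varphi^{-1}Q\varphi\in O(d)$. It follows that $\varphi_*\sigma$ is $O(d)$-invariant, and so equals $\sigma$. Comparing the measures of the caps gives $\theta=\theta'$. Lemma 4 then applies to $\varphi$ itself. ∎

A *tangent measure* is a finite $\mathbb R^d$-valued measure $\mathfrak m$ on $\mathbb S$ with $x\cdot d\mathfrak m(x)=0$. Write $\mathfrak m[h,k]=\int h\nabla k\cdot d\mathfrak m$.

**Lemma 5.** *For all $L$ and $\zeta>0$ there is $J\ge L$ with the following property. Suppose $f\in\mathcal F$, the tangent measure $\mathfrak m$ has total variation at most $1$, and*
$$|\lambda_h\mathfrak m[k,h]+\lambda_k\mathfrak m[h,k]|\le1/J\qquad(h,k\in\mathcal Y_J).$$
*Then there is a skew-symmetric matrix $\Omega$ with $\|\Omega\|\le C$ such that*
$$\Big|\mathfrak m[h,k]-\int h\,\nabla k\cdot\Omega x\,d\sigma\Big|\le\zeta\qquad(h,k\in\mathcal Y_L).$$

*Proof.* We prove the claim with $\int|\Omega x|\,d\sigma\le1$, which implies $\|\Omega\|\le C$. If it fails, take a counterexample for each $J$. Along a subsequence, the links converge to some $f\in\mathcal F$, and the measures converge weakly to a tangent measure $\mathfrak m$ of total variation at most $1$. By (3) and bilinearity,
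$$\int(k\nabla\mathcal Kh+h\nabla\mathcal Kk)\cdot d\mathfrak m=0\quad\text{for all polynomials }h,k. \tag{14}$$
To reach a contradiction, it suffices to show that $d\mathfrak m=\Omega x\,d\sigma$ with $\Omega$ skew-symmetric.

Equation (14) is linear in $\mathfrak m$ and invariant under rotations. It is therefore inherited by convolutions of $\mathfrak m$ with smooth functions on $SO(d)$. These have smooth densities and approximate $\mathfrak m$ weakly. The measures $\Omega x\,d\sigma$ form a finite-dimensional space, so we may assume that $d\mathfrak m=v\,d\sigma$ for a smooth tangent field $v$.

Let $V(x,z)=(v(x),v(z))$. Integration by parts turns (14) into
$$\iint f(x\cdot z)\operatorname{div}(\chi V)\,d\sigma\,d\sigma=0$$
for $\chi(x,z)=k(x)h(z)$. By density in $C^1$, this holds for every smooth $\chi$.

Let $\varphi_t$ be the flow of $v$. A smooth density $\chi_t$ transported by $\varphi_t\times\varphi_t$ solves $\partial_t\chi_t=-\operatorname{div}(\chi_tV)$. Its integral against $f(x\cdot z)$ is thus constant in $t$. Hence $f(\varphi_tx\cdot\varphi_tz)=f(x\cdot z)$ almost everywhere. Theorem 3 gives $\varphi_t\in O(d)$ for all $t$, and differentiation at $t=0$ gives $v(x)=\Omega x$. ∎

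## D The analysis of the coarse search

**Lemma 6.** *For every $\varepsilon_0>0$, the following holds for all large $K$ and all $n$. If $X,Z\in\mathbb S^n$ are $K$-regular, $f,g\in\mathcal F$, and $\|H_K(f,X)-H_K(g,Z)\|\le2K^{-1/4}$, then $\operatorname{dist}(Z,X)\le\varepsilon_0$.*

*Proof.* Suppose there are counterexamples with $K\to\infty$. Along a subsequence, the links converge to some $f,g\in\mathcal F$, and the measures $n^{-1}\sum_i\delta_{(X_i,Z_i)}$ converge weakly to a measure $\Pi$. By (7) with $k=1$, the weighted marginals converge to $\sigma$. So both marginals of $\Pi$ lie between $\alpha\sigma$ and $\sigma/\alpha$.

By (7), the unweighted Gram matrix of $\mathcal Y_K$ has norm at most $2/\alpha$. Together with (4), this gives $\|H_K-H_\Lambda\|\le C\Lambda^{-d/2}$ for $\Lambda\le K$, for both configurations. Fix $\Lambda$ and continuous functions $a,a':\mathbb S\times\mathbb S\to[-1,1]$. Passing to the limit gives
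$$\Big|\iint a(x,z)a'(x',z')\big[f_{\le\Lambda}(x\cdot x')-g_{\le\Lambda}(z\cdot z')\big]\,d\Pi\,d\Pi\Big|\le C\Lambda^{-d/2}.$$
The marginals have bounded densities, so we may let $\Lambda\to\infty$. We obtain $f(x\cdot x')=g(z\cdot z')$ for $\Pi\otimes\Pi$-almost every pair.

Consider the maps $x\mapsto f(x\cdot x')$ and $z\mapsto g(z\cdot z')$ from $\mathbb S$ into $L^2(\Pi(dx',dz'))$. They are continuous, by continuity of rotations in $L^2(\sigma)$. They are injective, by the last bound in (4). By Fubini's theorem they agree for $\Pi$-almost every $(x,z)$, and hence on the support of $\Pi$.

This support is compact and projects onto $\mathbb S$ in both coordinates. It is therefore the graph of a homeomorphism $\varphi$. Since $\varphi$ carries one marginal to the other, it preserves null sets in both directions. Theorem 3 gives $\varphi=Q\in O(d)$. Then $n^{-1}\sum_i|Z_i-QX_i|^2\to0$, a contradiction. ∎

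*Proof of Theorem 4.* Put $\eta=\eta_{\ell_0}$. By (4), the squared Frobenius norm of $T_{f_{>K}}$ has mean at most $C/K$. It is a rescaled bounded U-statistic, with variance at most $C_K/n$. Thus $\|T_{f_{>K}}\|\le CK^{-1/2}$ with probability at least $1-C_K/n$. Together with (9), this gives
$$\|\widehat T-H_K(f,X)\|\le CK^{-1/2}+C_K\eta.$$
Also, the left side of (7) for $X$ with weights $c^*$ is at most $C_K\eta$.

Fix $K$ large. If $\eta$ is below a small constant, these two quantities are at most $K^{-1/4}/4$ and $1/(4K)$. Lemma 6 then shows that every accepted candidate is within $\varepsilon_0$ of $X$.

It remains to show that some candidate is accepted. The Frobenius norm of $T_f$ is at most $1$. By Weyl's inequality, $\widehat T$ has norm at most $\tau+C\eta$ on $U^\perp$. For $h\in\mathcal Y_{\ell_0}$ we have
$$\|\lambda_hh(X)-\widehat T(c^*h(X))\|_n\le C\eta,$$
and $\|\lambda_hh(X)\|_n\le1$ by (3). So $\lambda_hh(X)$ is within $C(\tau+\eta)$ of the net in $U$.

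Take these net points, and take $g$ within $\tau$ of $f$. By (5), the resulting candidate has $\|Z-X\|_n\le C(\tau+\eta)$. Replacing $(f,X)$ by $(g,Z)$ changes both test quantities by at most $C_K(\tau+\eta)$. For small $\tau$ and $\eta$, both tests therefore pass with a factor of two to spare, so they need only be evaluated approximately.

By Lemma 1 and Markov's inequality, $\eta$ is small enough except with probability $C_{\varepsilon_0}/(n\rho)$. ∎

## E The analysis of the refinement step

We use parameters $L\ge\ell_0$, $\zeta\in(0,1)$, the degree $J=J(L,\zeta)$ of Lemma 5, and an auxiliary degree $M\ge J$. They are fixed in this order. Constants written $C'$ or $O'(\cdot)$ may depend on all four.

Put $\eta=\eta_J$. We work on the event where (8) and (9) hold, (10) holds for $\Lambda\in\{L,M\}$, and $\eta\le\eta_0$. Here $\eta_0$ is a small constant chosen last. This event has probability at least $1-C'_{\eta_0}/(n\rho)$.

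These conditions are unchanged if $X$ is replaced by $QX$ and $c^*$ is kept fixed. Given $Z$, we may therefore assume that
$$\varepsilon:=\operatorname{dist}(Z,X)=\|Z-X\|_n\le\varepsilon_0.$$
Let $v_j$ be the projection of $X_j-Z_j$ onto $Z_j^\perp$.

### E.1 The bias of the quadrature rule

The average of the $c_j^*$ is $1+O(\eta)$. After division by this average, they are feasible in Step 1. By Lemma 2, the computed measure $\nu=n^{-1}\sum_jc_j\delta_{Z_j}$ satisfies
$$\|\nu-\sigma\|_*\le C(\varepsilon+\eta). \tag{15}$$
Taylor's formula gives $k(X_j)=k(Z_j)+\nabla k(Z_j)\cdot v_j+O'(|X_j-Z_j|^2)$. Hence, for $h,k\in\mathcal Y_M$,
$$\langle c\,h(Z),k(X)\rangle_n=\mathbb 1_{h=k}+N_v(h,k)+O'(\varepsilon^2),\qquad|N_0(h,k)|+|N_v(h,k)|=O'(\varepsilon+\eta). \tag{16}$$

**Lemma 7.** *For $h\in\mathcal Y_J$ and $\Lambda\in\{L,M\}$,*
$$\Big\|\widehat T(c\,h(Z))-\lambda_hh(X)-\sum_{k\in\mathcal Y_\Lambda}\lambda_kN_v(h,k)k(Z)\Big\|_n\le C_h\Lambda^{-1/4}\varepsilon+C'(\varepsilon^2+\eta).$$

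*Proof.* Put $w=c\,h(Z)-c^*h(X)$, whose entries are at most $C_h$ in absolute value. By (9) and the definition of $\eta$,
$$\widehat T(c\,h(Z))=\lambda_hh(X)+T_{f_{\le\Lambda}}w+T_{f_{>\Lambda}}w+O'(\eta),$$
with the error measured in $\|\cdot\|_n$.

For the high frequencies, write
$$\frac1n\sum_jw_j\delta_{X_j}=\frac1n\sum_jc_jh(Z_j)(\delta_{X_j}-\delta_{Z_j})+h\cdot(\nu-\sigma)-h\cdot(\nu^*-\sigma).$$
By Lemma 2 and (15), this measure has $\|\cdot\|_*$-norm at most $C_h(\varepsilon+\eta)$. So (10) gives $\|T_{f_{>\Lambda}}w\|_n\le C_h\Lambda^{-1/4}\varepsilon+C'\eta$.

For the low frequencies, restoring the diagonal gives
$$T_{f_{\le\Lambda}}w=\sum_{k\in\mathcal Y_\Lambda}\lambda_k\langle w,k(X)\rangle_n\,k(X)+O'(1/n).$$
We have $\langle c^*h(X),k(X)\rangle_n=\mathbb 1_{h=k}+O'(\eta)$. By (16), it follows that $\langle w,k(X)\rangle_n=N_v(h,k)+O'(\varepsilon^2+\eta)$. Replacing the last factor $k(X)$ by $k(Z)$ costs $O'(\varepsilon(\varepsilon+\eta))$. ∎

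### E.2 Removing the bias

*Proof of Theorem 5.* Apply Lemma 7 with $\Lambda=M$ and take the inner product with $c\,k(Z)$. By (16), for $h,k\in\mathcal Y_J$,
$$\big|G(h,k)-\lambda_h\mathbb 1_{h=k}-\lambda_hN_v(k,h)-\lambda_kN_v(h,k)\big|\le\xi, \tag{17}$$
where $\xi=C_JM^{-1/4}\varepsilon+C'(\varepsilon^2+\eta)$. Choose $M$ large and then $\varepsilon_0$ small, so that
$$J\xi\le\zeta\varepsilon+C'\eta. \tag{18}$$

*Link coefficients.* The addition formula gives $\sum_{\deg h=\ell}h^2=D_\ell$, and so $\sum_{\deg h=\ell}h\nabla h=0$. The weights have average one, so $\sum_{\deg h=\ell}N_v(h,h)=0$. Averaging (17) over $h=k$ of degree $\ell$ gives
$$|\hat\lambda_\ell-\lambda_\ell|\le\xi\qquad(\ell\le J). \tag{19}$$

*Displacement.* For small $\varepsilon_0$ and $\eta_0$, (16), (17) and (19) give $|\operatorname{Res}_v(h,k)|\le3\xi$. Therefore both $\Phi(v)$ and $\Phi(u)$ are at most
$$s:=2\varepsilon/\alpha+3J\xi+\eta\le C\varepsilon+C'\eta.$$
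The tangent measure $\mathfrak m=n^{-1}\sum_jc_j(u_j-v_j)\delta_{Z_j}$ has total variation at most $2s$, and $\mathfrak m[h,k]=N_u(h,k)-N_v(h,k)$. Subtracting the two residuals gives
$$|\hat\lambda_h\mathfrak m[k,h]+\hat\lambda_k\mathfrak m[h,k]|\le2s/J.$$
Replacing $\hat\lambda$ by $\lambda$ changes the left side by at most $C_J\xi s$. This is at most $2s/J$ for small $\varepsilon_0$ and $\eta_0$. So Lemma 5 applies to $\mathfrak m/(4s)$. It gives a skew-symmetric $\Omega$ with $\|\Omega\|\le Cs$ and
$$\Big|\mathfrak m[h,k]-\int h\,\nabla k\cdot\Omega x\,d\sigma\Big|\le4\zeta s\qquad(h,k\in\mathcal Y_L). \tag{20}$$

*Relocation.* Let $h\in\mathcal Y_{\ell_0}$. By Lemma 7 with $\Lambda=L$, by (19), and because $N_u(h,k)=O'(\varepsilon+\eta)$,
$$\Big\|y(h)-\lambda_hh(X)+\sum_{k\in\mathcal Y_L}\lambda_k\mathfrak m[h,k]k(Z)\Big\|_n\le CL^{-1/4}\varepsilon+C'(\varepsilon^2+\eta).$$
The field $\Omega x$ is divergence free, and $\nabla h\cdot\Omega x$ is a harmonic of the same degree as $h$. Integration by parts therefore gives
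$$-\sum_{k\in\mathcal Y_L}\lambda_k\Big(\int h\,\nabla k\cdot\Omega x\,d\sigma\Big)k(z)=\lambda_h\nabla h(z)\cdot\Omega z.$$
Moreover, $h(X)+\nabla h(Z)\cdot\Omega Z$ differs from $h(e^\Omega X)$ by at most $C(s^2+s\varepsilon)$ in $\|\cdot\|_n$. Combining these facts with (20), we obtain
$$\|y(h)-\lambda_hh(e^\Omega X)\|_n\le(CL^{-1/4}+C_L\zeta)\varepsilon+C'(\varepsilon^2+\eta).$$

The matrix $e^\Omega$ is orthogonal. By (5), (18) and (19),
$$\operatorname{dist}(Z^+,X)\le(CL^{-1/4}+C_L\zeta+C'\varepsilon)\,\varepsilon+C'\eta.$$
Choose $L$ so that the first coefficient is at most $1/6$, and then $\zeta$ so that the second is at most $1/6$. This fixes $J$ and $M$. Next choose $\varepsilon_0$ so that $C'\varepsilon_0\le1/6$, and finally $\eta_0$ so that $C'\eta_0\le\varepsilon_0/2$, both small enough for the requirements above. All these constants depend only on $(d,\alpha,B,b)$. ∎

## F The upper and lower bounds

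*Proof of Theorem 1.* First suppose that $\rho$ is known. Take $\varepsilon_0$ from Theorem 5 and initialize by Theorem 4. With probability at least $1-C/(n\rho)$, the error after $\lceil\log_2n\rceil$ refinement steps is at most $\varepsilon_0/n+2C\eta$. The squared error never exceeds $4$. Taking expectations gives the stated bound.

The algorithm uses $O(\log n)$ eigenvalue computations, convex programs of polynomial size, and decoding passes over a net of size $O(n^{(d-1)/2})$. It therefore runs in polynomial time.

Now let $\rho$ be unknown, and let $\bar\rho$ be the observed edge density. Since $\iint f\,d\sigma\,d\sigma\ge\|f\|^2\ge b^2$, the mean of $\bar\rho$ lies in $[\alpha^2b^2\rho,\rho]$. Its variance is at most $C(\rho^2/n+\rho/n^2)$. If $\bar\rho=0$, return any configuration. Otherwise let $\rho'$ be the smallest integer power of two that is at least $\min\{1,2\bar\rho/(\alpha b)^2\}$.

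With probability at least $1-C/(n\rho)$, we have $\rho\le\rho'\le\min\{1,C_0\rho\}$ for a constant $C_0$. There are $O(1)$ such values of $\rho'$. For each of them, (1) holds with sparsity $\rho'$ and link $\rho f/\rho'\in\mathcal F(B,b/C_0)$. Run the algorithm for this larger class with input $\rho'$. On this event, its squared error is at most the sum of the squared errors for those $O(1)$ fixed values. The bound follows. ∎

*Proof of Theorem 2.* For (a) and (b), let $I$ be the first $\lfloor n/2\rfloor$ vertices and let $I'$ be the rest. Let $Q$ attain the minimum in (2) for $\widehat X$, and let $Q'$ minimize the same sum restricted to $I'$. Then
$$\sum_{j\in I'}|(Q-Q')X_j|^2\le4n\operatorname{dist}(\widehat X,X)^2.$$
For large $n$, the event $\mathcal E$ that the smallest eigenvalue of $\sum_{j\in I'}X_jX_j^\top$ is at least $n/(4d)$ has probability at least $1/2$. On $\mathcal E$ we have $\|Q-Q'\|^2\le16d\operatorname{dist}(\widehat X,X)^2$, and so
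$$\frac1n\sum_{i\in I}|Q'^\top\widehat X_i-X_i|^2\le(2+32d)\operatorname{dist}(\widehat X,X)^2. \tag{21}$$

Fix $i\in I$ and condition on all other positions. This determines $\mathcal E$. The point $X_i$ remains uniform, and $Q'^\top\widehat X_i$ is an estimator of it based on $A$.

In case (a), the laws of $A$ under $X_i=x$ and $X_i=x'$ have Kullback–Leibler divergence at most $C_fn\rho|x-x'|^2$. Draw $(x,x')$ uniformly among pairs at distance $r$, where $r$ is a small multiple of $\min\{1,(n\rho)^{-1/2}\}$. Each point is uniform, and the two laws are within total variation distance $1/2$. Le Cam's two-point inequality bounds the conditional Bayes risk below by a constant times $r^2$. In case (b), use the pair $(x,-x)$, whose two laws almost surely coincide. Summing over $i\in I$ and applying (21) proves both claims.

For (c), identify the circle with $\mathbb R/2\pi\mathbb Z$ and put $\varphi(\theta)=\theta+a\sin4\theta$, with $a>0$ small. This map is increasing and commutes with rotation by $\pi/2$. It therefore preserves the relation of being within angle $\pi/2$.

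If $X$ is uniform, then $X$ and $\varphi(X)$ generate the same graph. The density of $\varphi(X_i)$ lies in $[(1+4a)^{-1},(1-4a)^{-1}]\subset[\alpha,1/\alpha]$. Since $\varphi$ is not an isometry, $\operatorname{dist}(X,\varphi(X))$ converges almost surely to a positive constant. By the triangle inequality, every estimator has risk bounded away from zero under one of the two densities. ∎
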